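# The lowest invasion barrier in indirect reciprocity with finite lifetimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity can maintain cooperation once it is common, but discriminators must pass a threshold frequency before they outperform defectors. The Staying norm lowers this barrier by abstaining from assessment when the recipient is bad. Here we ask how low any social norm can make it. We consider an infinite population with public reputations, in which individuals live for $T$ rounds on average and each action is known through one noisy report. Norms may use randomization and unlimited memory. For fixed payoffs and error rates and $T\to\infty$, we prove that the lowest barrier is of order $(\log T)/T$, and we determine the leading constant. We also measure the value of abstention. When help depends only on the recipient's reputation, the best norms that judge donors without regard to the recipient have a barrier of order $\sqrt{(\log T)/T}$. Abstaining as Staying does reduces it to order $(\log T)/T$. Finally, we give a graded version of Staying under which discriminators take over from a frequency of this optimal order, against any mixture of unconditional cooperators and defectors.

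# Introduction

Indirect reciprocity directs help toward those who have helped others[1,2]. Its success depends on the social norm by which observers turn actions into reputations, and several norms are known to protect an established cooperative population[3]. Getting started is a separate difficulty. Rare discriminators pay for their good image while few partners are willing to reward it, so the evolutionary dynamics are typically bistable[4]. We call the frequency above which discriminators earn more than defectors the invasion barrier.

Sasaki, Okada and Nakai[5], building on simulations by Nakai and Muto[6], found that the barrier falls sharply when observers sometimes withhold judgment. Their Staying norm judges a donor by the action if the recipient is good, and preserves the donor's image if the recipient is bad. With cost $c$ and benefit $b$ of helping, the barrier is at least $c/b$ under Scoring and the other second-order norms. Under Staying it is of the order of the assessment error. Is this the limit, or could another norm do much better?

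Later work has enlarged the space of norms to ternary[7,8], graded[9] and stochastic[10] reputations, has derived exact stability conditions under noise[11], and has surveyed norms across social dilemmas[12]. These studies mainly concern the maintenance of cooperation. Finite lifetimes appear in the continuous-entry model of Brandt and Sigmund[13]. The closest setting to ours is that of Clark, Fudenberg and Wolitzky[14,15], who combine finite lifetimes with general records and ask which behaviors can be equilibria. We know of no earlier result that determines the lowest barrier attainable within a finite lifetime.

We determine it asymptotically by treating a reputation as evidence that its holder has to pay for and has limited time to use. The statistical tools are classical ones from sequential testing[16,17], and relative entropy has been used to bound the value of a reputation in repeated games[18]. The new feature is a feedback: the acts that produce the evidence are the same acts that deliver its rewards.

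# Results

We use the giving game with $b>c>0$. Intended help fails with probability $e_1\in[0,1/2)$. The resulting action is misreported with probability $e_2\in(0,1/2)$. A report is thus positive with probability $e_2$ if the donor refuses, and with probability $\varepsilon=e_2+\lambda$ if the donor tries to help, where $\lambda=(1-e_1)(1-2e_2)$. After each round an individual is replaced by a newborn with probability $1/T$, where $T$ is an integer.

Everybody carries a public record. A norm has an *action rule*, which says whether to help given the two records, and an *assessment rule*, which updates the donor's record given the two records and the report. Both may be random, and the number of possible records is unlimited. A norm may be tuned to $T$, $b$, $c$ and the error rates, but not to the strategy frequencies.

Cooperators always try to help, defectors never do, and discriminators follow the action rule. Their frequencies are $x,y,z$, and their payoffs per round are $P_X,P_Y,P_Z$. As in ref. 5, payoffs are evaluated in a stationary state of the records. The *barrier* of a norm is the infimum of those $z_0\le1$ such that, for $x=0$ and every $z\in(z_0,1)$, some stationary state has $P_Z>P_Y$.

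With infinite lifetimes, Staying has the barrier[5]

$$z_R=\frac{e_2c}{\lambda(b-c)}, \tag{1}$$

provided that this is below one. No finite lifetime gives it a lower barrier (Methods).

We distinguish two restrictions on norms. A norm is **plain** if its action rule depends only on the recipient's record. It is **blind** if its assessment rule ignores the recipient's record. Scoring is plain and blind, whereas Staying is plain but not blind. The evidence that one attempt to help provides is, on average,

$$D=\varepsilon\log\frac{\varepsilon}{e_2}+(1-\varepsilon)\log\frac{1-\varepsilon}{1-e_2}. \tag{2}$$

Logarithms are natural, and $\mathrm e$ without a subscript is Euler's number.

**Result 1.** *Fix $b,c,e_1,e_2$ as above and let $T\to\infty$. The infimum $z^*$ of the barrier over each class of norms satisfies*

$$\text{all norms:}\qquad z^*\sim\frac{c}{b-c+c/\mathrm e}\cdot\frac{\log T}{DT}, \tag{3}$$

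$$\text{plain norms:}\qquad z^*\sim\frac{\mathrm e\,c}{b}\cdot\frac{\log T}{DT}, \tag{4}$$

$$\text{blind norms:}\qquad z^*\sim\frac{c}{b-c}\cdot\frac{\log T}{DT}, \tag{5}$$

$$\text{plain and blind norms:}\qquad z^*\sim\frac{c}{\lambda b}\sqrt{\frac{2\,\mathrm e\;e_2(1-e_2)\log T}{T}}. \tag{6}$$

*Moreover, for each $\delta>0$ and all large $T$, no norm in a class has any stationary state with $x=0$ and $P_Z>P_Y$ at a frequency below $1-\delta$ times the corresponding value.*

For $b=1.5$, $c=1$ and $e_1=e_2=0.01$, the coefficients of $(\log T)/T$ in equations (3)–(5) are about 0.26, 0.41 and 0.45. The coefficient of $\sqrt{(\log T)/T}$ in equation (6) is about 0.16. All four barriers vanish as lifetimes grow, while that of Staying remains above 0.02.

The form of these expressions has a simple interpretation. A stranger becomes worth helping only when the evidence outweighs prior odds of about $1/z$ against being a discriminator. This takes about $(\log T)/D$ acts of help, each costing $c$, and the lifetime return is about $(b-c)zT$. Equating cost and return gives equation (5). An individual can do better by waiting for recipients who are already known discriminators, since helping them produces evidence without feeding defectors. A wait of $sT$ rounds, however, is survived with probability about $\mathrm e^{-s}$. The maximum of $s\,\mathrm e^{-s}$ is the source of $\mathrm e$ in equations (3) and (4).

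Table 1 lists norms that attain the four values. They award a permanent certificate, and so offer no protection against a strategy that earns the certificate and then stops helping. A simple extension of Staying removes this weakness at the price of a constant factor.

In **graded Staying**, everybody has a score in $\{0,\dots,k\}$, and newborns start at 0. If the recipient is good, a positive report raises the donor's score by one and a negative report lowers it by one, within this range. If the recipient is bad, the score is preserved. An individual is good if its score is $k$ or if it holds a pardon. Pardons are public and are drawn anew each round with probability $\theta$. Discriminators help exactly the good. Staying is the case $k=1$, $\theta=0$. We take

$$k=\left\lceil\frac{\log T}{\log\big((1-e_2)/e_2\big)}\right\rceil,\qquad \theta=\frac{2k}{(2\varepsilon-1)T}. \tag{7}$$

**Result 2.** *There is a constant $K=K(b,c,e_1,e_2)$ such that, for all large $T$ and all $z\ge K(\log T)/T$, the following hold in every stationary state of graded Staying.*

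1. *Whatever the mixture of cooperators and defectors, the replicator dynamics lead monotonically to $z=1$.*
2. *If $\lambda b>\varepsilon c$ and $x=0$, following the action rule is strictly optimal in every encounter for an individual who maximizes expected lifetime payoff and may use any history-dependent strategy.*
3. *At $z=1$, the fraction of good individuals is at least $(2\varepsilon-1)/\varepsilon-o(1)$.*

The condition $\lambda b>\varepsilon c$ holds exactly when the value in equation (1) is below one. For the error rates above, $(2\varepsilon-1)/\varepsilon\approx0.98$.

# Discussion

Equations (4) and (6) measure what conditional assessment contributes. When few recipients are good, a discriminator under a plain norm refuses almost as often as a defector. A blind observer must then detect rare acts of help against a steady background of false reports, and the evidence per round is quadratic in the frequency of help. An observer who abstains discards this background, and the evidence becomes linear. Up to a constant, abstention therefore squares the barrier. The norm attaining equation (4) uses the recipient's record only to decide whether to abstain. Among plain norms, no more elaborate use of context improves even the leading constant.

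A further gain is possible when donors consult their own records. In the norm attaining equation (3), an uncertified individual waits for one mean lifetime and then helps everybody until certified. This resembles the contrition of the Standing strategy[2] and the dues paid by newcomers in online communities[19]. Comparison with equation (5) shows that it is better to postpone such dues than to collect them at birth.

The factor $\log T$ is a cost of reciprocity being indirect. Consider instead fixed partnerships of mean length $T$ with the same errors. Let a reciprocator add up the weights (9) below over the partner's reports, and stop helping for good once the sum falls to $-2$ or lower. By Ville's inequality (Methods), two reciprocators never stop with probability at least $1-2\mathrm e^{-2}$, so they earn order $T$. Against a defector, a reciprocator stops after a bounded expected time. The barrier for direct reciprocity is therefore $O(1/T)$, which no norm in our model can match.

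Our results have several limits. They are asymptotic, with error terms that decay slowly, so the constants should not be read as predictions for short lives. They assume public information, an infinite well-mixed population, and selection that is slow compared with the turnover of individuals. The constants in equations (3) and (5) are attained in every stationary state, whereas for equations (4) and (6) we select a cooperative one. We have not determined the best constant under the incentive requirement of Result 2.

# Methods

**Records and norms.** Records form a countable set. A newborn's record is drawn from a distribution that is part of the norm and is the same for all strategies. In each round, everybody is a donor once and a recipient once, with independently drawn partners. All encounters use the records held at the start of the round.

A donor with record $i$ who meets record $j$ is told to help with probability $p(i,j)$. We call an encounter in which this happens a *test*. For defectors and cooperators, the instruction is drawn in the same way and ignored. The donor's new record is drawn from a distribution that depends on $i$, $j$ and the report.

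This framework contains the binary norms of ref. 5. Where such a norm's judgment depends on the action, the new image is the report or its opposite. Elsewhere it is a biased coin toss or the preserved image.

**Stationary states and payoffs.** Put $w=1-1/T$. A stationary state gives each strategy a distribution of records that is reproduced from round to round at fixed $(x,y,z)$. Frequencies follow the replicator dynamics, so that $dz/dt=z(P_Z-\bar P)$, where $\bar P$ is the mean payoff.

Let $x=0$. Let $\alpha$ and $\beta$ be the probabilities that a random discriminator is told to help a random discriminator and a random defector, respectively. Discriminators are tested with frequency $h=z\alpha+(1-z)\beta$. We have $P_Z=(1-e_1)(bz\alpha-ch)$ and $P_Y=(1-e_1)bz\beta$, so

$$\frac{P_Z-P_Y}{1-e_1}=(b-c)z(\alpha-\beta)-c\beta=(b-c)h-b\beta. \tag{8}$$

Under Staying, the same fraction $u$ of each strategy has been assessed at least once. Then $\alpha-\beta=\lambda u$ and $\beta\ge e_2u$, so $P_Z>P_Y$ requires $z>z_R$.

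**Evidence needed for an advantage.** Fix any norm and a stationary state with $x=0$, $0<z\le T^{-1/3}$ and $P_Z>P_Y$. In the lower bounds, all $o(\cdot)$ and $O(\cdot)$ terms are uniform over these choices.

Follow one individual as if it never died, and let $R_t$ be its record after $t$ rounds. Let $A$ be an independent age with $\Pr(A\ge t)=w^t$. Then $R_A$ has the stationary distribution for the individual's strategy. We write $E_Z$ and $E_Y$ for expectations under the two strategies. If an event has probability $f_t$ in round $t$, its stationary frequency is $f=(1-w)\sum_{t\ge1}w^{t-1}f_t$. Its expected number of occurrences by age $A$ is therefore $\sum_{t\ge1}w^tf_t\le Tf$.

The individual's history consists of its records, its recipients' records, its instructions and its reports. Given what came before, each item has the same law under both strategies, except for the report in a test. The log-likelihood ratio $\ell_t$ of discriminator to defector after $t$ rounds is thus the sum, over tests, of the weights

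$$\log\frac{\varepsilon}{e_2}\ \text{ for a positive report},\qquad \log\frac{1-\varepsilon}{1-e_2}\ \text{ for a negative report}. \tag{9}$$

For a discriminator, each weight has mean $D$. Define

$$\eta=\frac1{\log T},\qquad H=\log\frac{\eta}{z},\qquad \tau=\inf\{t:\ell_t\ge H\},\qquad a=\Pr\nolimits_Z(\tau\le A)=E_Z\,w^\tau .$$

We call an individual *proven* if its age is at least its $\tau$. The norm need not record this property. Proven discriminators make up a fraction $za$ of the population.

Let $q(j)$ be the probability that a random discriminator is told to help record $j$. Then $\alpha=E_Z\,q(R_A)$ and $\beta=E_Y\,q(R_A)$. A change of measure gives

$$zE_Z[q(R_A);\tau>A]=zE_Y[\mathrm e^{\ell_A}q(R_A);\tau>A]\le z\mathrm e^H\beta=\eta\beta .$$

Let $v$ be the frequency with which a discriminator is told to help someone other than a proven discriminator. The last inequality implies

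$$z\alpha\le za+\eta\beta,\qquad v\le(1+\eta)\beta,\qquad h\le za+v.$$

By equation (8), $c\beta<(b-c)(za+\eta\beta)$. For large $T$ it follows that $a>0$ and

$$v\le(1+o(1))\frac{b-c}{c}\,za,\qquad h\le(1+o(1))\frac bc\,za. \tag{10}$$

We need two further estimates. First, $\tau\le T\log(1/w^\tau)$, and $u\log(1/u)$ is concave. Jensen's inequality gives

$$E_Z[\tau;\tau\le A]=E_Z[\tau w^\tau]\le Ta\log(1/a)\le T/\mathrm e, \tag{11}$$

where $\tau w^\tau=0$ if $\tau=\infty$.

Second, let $M$ be a martingale with $M_0=0$ and bounded increments, in a filtration that is independent of $A$ and for which $\tau$ is a stopping time. Orthogonality of increments gives $E_ZM_{\tau\wedge A}^2\le\sum_tw^tE_Z(M_t-M_{t-1})^2$. By the Cauchy–Schwarz inequality,

$$E_Z[|M_\tau|;\tau\le A]\le\Big(a\sum_{t\ge1}w^tE_Z(M_t-M_{t-1})^2\Big)^{1/2}. \tag{12}$$

Together with equation (10), this makes our error terms proportional to $a$. That is essential, because a norm may let only a tiny fraction of discriminators become proven.

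**Lower bounds in equations (3) and (4).** We may assume $z=O((\log T)/T)$, since otherwise there is nothing to prove. Then $H\ge(1-o(1))\log T$.

Let $N_t$ count the tests in the first $t$ rounds. For a discriminator, $\ell_t-DN_t$ is a martingale whose increments are bounded and vanish outside tests. Its bound in equation (12) is $O(\sqrt{aTh})$, which is $O(a\sqrt{\log T})$ by equation (10). Since $\ell_\tau\ge H$,

$$Ha\le D\,E_Z[N_\tau;\tau\le A]+O(a\sqrt{\log T}). \tag{13}$$

Under a plain norm, each round is a test with probability $h$, independently of the past. Applying equation (12) to $N_t-ht$, and then equation (11), gives

$$E_Z[N_\tau;\tau\le A]\le hT/\mathrm e+O(a\sqrt{\log T}).$$

We insert this into equation (13), use equation (10), and divide by $a$. The result is

$$(1-o(1))\log T\le DTz\,\frac{b}{\mathrm e\,c},$$

which is the lower bound in equation (4).

Under an arbitrary norm, let $U_t$ count the rounds in which the recipient is a proven discriminator, and let $V_t$ count the tests with any other recipient. Then $N_t\le U_t+V_t$ and $E_ZV_A\le Tv$. Add to the history whether each recipient is a proven discriminator. Recipients are drawn independently, so $U_t-zat$ is a martingale with increment variance at most $za$. Equations (11) and (12) give

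$$E_Z[N_\tau;\tau\le A]\le zaT/\mathrm e+a\sqrt{zT}+Tv .$$

Equations (10) and (13) now yield

$$(1-o(1))\log T\le DTz\Big(\frac1{\mathrm e}+\frac{b-c}{c}\Big),$$

which is the lower bound in equation (3).

**Certification.** The norms attaining these bounds use a one-sided sequential test[16,17]. A score starts at zero and receives the weights (9) in certain encounters, selected before the report is seen. An individual is permanently *certified* once its score reaches or exceeds $L=\log T$. Let $a_Z$ and $a_Y$ be the certified fractions of discriminators and defectors.

Ville's inequality states that a nonnegative martingale starting at 1 ever reaches level $u$ with probability at most $1/u$. For a defector, the exponential of the score is such a martingale. Hence

$$a_Y\le\mathrm e^{-L}. \tag{14}$$

Only tests will be scored. Let $N$ be the number of scored tests that a discriminator needs, and put $n=L/D$. The law of large numbers gives $N/n\to1$ in probability, and Wald's identity gives $EN=n+O(1)$. Thus $E|N-n|=o(n)$.

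In all our constructions, an individual's record process depends on the population only through the fraction $g$ of good individuals. The fraction $F(g)$ of good individuals that results is a continuous map of $[0,1]$ into itself. Its fixed points are the stationary states, so at least one exists. We fix a small $\delta>0$ and show that the barrier is at most $1+\delta$ times the claimed value for large $T$.

**A norm attaining equation (3).** The record includes age, and the good are the certified. A donor is told to help good recipients. An uncertified donor who has completed at least $T$ rounds is told to help everybody. Exactly the tests are scored.

Put $\kappa=c/(b-c+c/\mathrm e)$, so that $\kappa<\mathrm e$ and $c(1-\kappa/\mathrm e)=(b-c)\kappa$. Consider any stationary state with $z\ge(1+\delta)\kappa n/T$. Let $m$ be the fraction of discriminators who currently help everybody. Then

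$$\alpha-\beta=(1-m)(a_Z-a_Y),\qquad \beta\le m+a_Y. \tag{15}$$

A discriminator is certified by age $T+N$. By Jensen's inequality, $a_Z\ge w^{T+EN}=1/\mathrm e-o(1)$. Hence $g\ge za_Z\ge\kappa n/(\mathrm eT)$ for large $T$.

Let $B$ be the number of good recipients met in the first $T$ rounds. It stochastically dominates a binomial variable with mean $\kappa n/\mathrm e$ and variance $O(n)$. The individual helps everybody for $(N-B)^+$ rounds, starting at age $T$. Therefore

$$m\le\frac{w^T}{T}\Big(E|N-n|+E(n-B)^+\Big)\le\Big(1-\frac{\kappa}{\mathrm e}+o(1)\Big)\frac{n}{\mathrm eT}.$$

Equations (14) and (15) now give

$$c\beta\le(1+o(1))\frac{(b-c)\kappa n}{\mathrm eT},\qquad (b-c)z(\alpha-\beta)\ge(1+\delta-o(1))\frac{(b-c)\kappa n}{\mathrm eT}.$$

By equation (8), $P_Z>P_Y$ for large $T$. This proves equation (3).

**A norm attaining equation (4).** An individual is good if it is certified or holds a pardon, drawn each round with probability $\theta$. Donors are told to help exactly the good. Only encounters with good recipients are scored, as under Staying. Here $h=g$, and

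$$F(g)=\theta+(1-\theta)\big[za_Z(g)+(1-z)a_Y(g)\big].$$

We use the following criterion, which also serves in Text S1. *Suppose that $g_0\to0$, $\mathrm e^{-L}=o(g_0)$, and $a_Z(g_0)\ge\mathrm e^{-s}-o(1)$ for a fixed $s>0$. Then, for a suitable $\theta$ and large $T$, the barrier is at most*

$$(1+\delta)\,\frac cb\,\mathrm e^{s}g_0. \tag{16}$$

To see this, take $\theta=[1-(1+\delta/2)c/b]\,g_0$, which is positive for small $\delta$. If $z$ is at least the value (16), then

$$F(g_0)\ge\theta+(1+\delta-o(1))\frac cb\,g_0\ge g_0 .$$

Since $F(1)\le1$, there is a stationary state with $g\ge g_0$. In that state $\beta\le\theta+\mathrm e^{-L}$, so

$$(b-c)h-b\beta\ge\delta cg_0/2-b\,\mathrm e^{-L}>0 .$$

Equation (8) proves the criterion.

Now take $g_0=n/T$. For any fixed $\rho>0$, a discriminator meets at least $N$ good recipients in its first $(1+\rho)T$ rounds with probability tending to one. Hence $a_Z(g_0)\ge\mathrm e^{-1-\rho}-o(1)$. As $\rho$ is arbitrary, the criterion applies with $s=1$ and proves equation (4). Equations (5) and (6) are proved in Text S1.

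**Graded Staying.** Our assumptions on the errors give $\varepsilon>1/2$. Let $\pi_S$ be the fraction of strategy $S$ with score $k$, so that the fraction with a good image is $g_S=\theta+(1-\theta)\pi_S$. Cooperators and discriminators act alike in assessed encounters, and hence $g_X=g_Z$.

Each score is a birth–death chain that is updated with probability $g\ge\theta$ per round. Copies driven by the same encounters and reports preserve their order. A defector starts at 0, so its score lies below a copy started in the chain's invariant distribution. This gives

$$\pi_Y\le\Big(\frac{e_2}{1-e_2}\Big)^k\le\frac1T .$$

A discriminator first reaches $k$ at a time $\sigma$ with $E\sigma\le k/((2\varepsilon-1)g)$, by comparison with the unrestricted walk. From then on it lies above an invariant copy, which is at $k$ with probability at least $1-(1-\varepsilon)/\varepsilon$. Since $Ew^\sigma\ge1-E\sigma/T$, equation (7) gives

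$$\pi_Z\ge\frac{2\varepsilon-1}{\varepsilon}\Big(1-\frac{k}{(2\varepsilon-1)gT}\Big)\ge\frac{2\varepsilon-1}{2\varepsilon}. \tag{17}$$

Also $\pi_Z\le\varepsilon$, because score $k$ requires the last assessed report to be positive. Thus, in every stationary state and for large $T$, both $\Delta=g_Z-g_Y$ and $1-g_Z$ are bounded below by positive constants, while $g_Y\le\theta+1/T=O((\log T)/T)$.

At $z=1$ we have $g\ge\pi_Z$, which is bounded away from zero. The first inequality in equation (17) then proves part 3.

For part 1, the payoff differences are

$$P_Z-P_X=(1-e_1)c(1-g),\qquad P_Z-P_Y=(1-e_1)(bz\Delta-cg).$$

Substituting $g=g_Y+(1-y)\Delta$ gives

$$\frac{P_Z-\bar P}{1-e_1}=xc(1-g_Z)+y\big[(b-c)z\Delta-cg_Y\big]. \tag{18}$$

For $K$ large enough and $z\ge K(\log T)/T$, the coefficients of $x$ and $y$ are both at least $1/T$. Hence $dz/dt\ge(1-e_1)z(1-z)/T$, whichever stationary state obtains at each moment. This proves part 1.

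For part 2 we compute the long-term value of a reputation, an approach also used in refs. 11 and 14. Let $\phi(s)$ be the expected number of rounds, including the current one, that a discriminator with score $s$ will spend at score $k$. The coupling shows that $\phi$ is nondecreasing, and $\phi(0)=T\pi_Z$. Write $s^+=\min(s+1,k)$ and $s^-=\max(s-1,0)$. For $s<k$, conditioning on one round gives

$$\frac{\phi(s)}{T}=wg\Big[\varepsilon\big(\phi(s+1)-\phi(s)\big)-(1-\varepsilon)\big(\phi(s)-\phi(s^-)\big)\Big].$$

It follows that $w(\phi(s+1)-\phi(s))\ge\pi_Z/(\varepsilon g)$ for all $s<k$. Consequently $w(\phi(s^+)-\phi(s^-))\ge\pi_Z/(\varepsilon g)$ for every $s$, including $s=k$.

Future costs do not depend on the donor's score. Each round at score $k$ adds $(1-e_1)bz(1-\theta)$ to its receipts. Trying to help a good recipient raises the probability of a positive report by $\lambda$, so its net gain over refusing is at least

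$$(1-e_1)\Big[\frac{\lambda b}{\varepsilon}\cdot\frac{z(1-\theta)\pi_Z}{g}-c\Big]. \tag{19}$$

For $x=0$ we have $g\le z(1-\theta)\pi_Z+\theta+1/T$. By equation (17), the second fraction in expression (19) is as close to one as we wish once $K$ is large. The gain is then positive, because $\lambda b>\varepsilon c$. Helping a bad recipient is costly and has no effect on the record.

Every single deviation is therefore strictly unprofitable. The individual faces a decision problem with bounded payoffs and discount factor $w<1$, so the one-shot deviation principle extends this conclusion to all strategies. This proves part 2.

# Tables

**Table 1. Norms that attain the bounds.**

| Barrier | Whom a discriminator helps | Encounters that are scored | Who is good |
|---|---|---|---|
| Equation (3) | The good; everybody if uncertified and of age at least $T$ | Those in which help is prescribed | Certified |
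| Equation (4) | The good | Those with a good recipient | Certified or pardoned |
| Equation (5) | The good; everybody if uncertified | All, until certification | Certified |
| Equation (6) | The good | All, until certification | Certified or pardoned |
| Result 2 | The good | Those with a good recipient | Score $k$ or pardoned |

The bounded score in the last row follows image scoring[1,9] and the counters used in finite-memory testing[20]. The rule for abstaining is that of Staying[5].

# Supporting Information

## Text S1: Barriers for blind norms

Under a blind norm, we let the history consist only of the individual's own records and reports. Let $r_t$ be the probability, given this history, that round $t$ is a test. The report is positive with conditional probability $e_2+\lambda r_t$ for a discriminator and $e_2$ for a defector. Because the norm is blind, the next record has the same conditional law under both strategies once the report is given.

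We define $\ell_t$, $\tau$, $a$ and $v$ from this history. The derivations of equations (10)–(12) are unchanged. The increment of $\ell_t$ is $O(r_t)$ in absolute value. For a discriminator, its conditional mean is $d(r_t)$, where

$$d(r)=(e_2+\lambda r)\log\frac{e_2+\lambda r}{e_2}+(1-e_2-\lambda r)\log\frac{1-e_2-\lambda r}{1-e_2}.$$

The function $d$ is convex and has bounded second derivative on $[0,1]$. It satisfies $d(0)=d'(0)=0$, $d(1)=D$, and

$$d(r)\sim\frac{\lambda^2r^2}{2e_2(1-e_2)}\qquad(r\to0). \tag{S1}$$

Applying equation (12) to $\ell_t-\sum_{s\le t}d(r_s)$ gives

$$Ha\le E_Z\Big[\sum_{t\le\tau}d(r_t);\ \tau\le A\Big]+O\Big(\big(a\textstyle\sum_tw^tE_Zr_t^2\big)^{1/2}\Big). \tag{S2}$$

**Lower bound in equation (5).** We may assume $z=O((\log T)/T)$, so that $H\ge(1-o(1))\log T$. Since $r_t^2\le r_t$, the error in equation (S2) is $O(\sqrt{aTh})=O(a\sqrt{\log T})$.

Write $r_t=r_t'+r_t''$, where $r_t'\le z$ is the conditional probability of being told to help a proven discriminator. By convexity,

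$$d(r_t)\le d(r_t'')+r_t'\,d'(r_t)\le Dr_t''+O(zr_t).$$

Summing over $t\le A$ bounds the main term of equation (S2) by $DTv+O(zTh)$. By equation (10), $zTh=o(a)$, and

$$(1-o(1))\log T\le DTz\,\frac{b-c}{c}.$$

**Upper bound in equation (5).** Let uncertified donors help everybody, and let certified donors help only the certified. Score every encounter of an uncertified donor with the weights (9) and threshold $L=\log T$. This norm is blind.

Equation (15) holds with $m=1-a_Z\le EN/T$. Thus $\alpha-\beta=1-o(1)$ and $\beta\le(1+o(1))n/T$. By equation (8), for large $T$ we have $P_Z>P_Y$ whenever $z\ge(1+\delta)cn/((b-c)T)$.

**Lower bound in equation (6).** We may assume $z=O(\sqrt{(\log T)/T})$, so that $H\ge(1/2-o(1))\log T$. A plain norm has $r_t=h$ for all $t$. Equations (S2) and (11) give

$$Ha\le d(h)\,Ta\log(1/a)+O(h\sqrt{aT}).$$

We divide by $a$ and use equations (10) and (S1):

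$$H\le(1+o(1))\frac{\lambda^2b^2z^2T}{2c^2e_2(1-e_2)}\,a^2\log\frac1a+O(\sqrt{\log T}).$$

Since $a^2\log(1/a)\le1/(2\mathrm e)$,

$$z^2\ge(1-o(1))\,\frac{2\,\mathrm e\,c^2e_2(1-e_2)\log T}{\lambda^2b^2T}.$$

**Upper bound in equation (6).** Take

$$L=\tfrac12\log T,\qquad g_0=\frac1\lambda\sqrt{\frac{2e_2(1-e_2)\log T}{T}},$$

so that $\mathrm e^{-L}=o(g_0)$. The good are the certified and the pardoned, and donors are told to help exactly the good. Every encounter is scored. A positive report has weight $\log((e_2+\lambda g_0)/e_2)$, and a negative report has weight $\log((1-e_2-\lambda g_0)/(1-e_2))$. This norm is plain and blind. The exponential of a defector's score is again a martingale, so equation (14) holds.

At $g=g_0$, a discriminator's weights are independent, with mean $d(g_0)\sim2L/T$ and variance $O(L/T)$. For fixed $\rho>0$, their sum over $\lceil(1+\rho)T/2\rceil$ rounds has mean $(1+\rho+o(1))L$ and variance $O(L)$. By Chebyshev's inequality, it exceeds $L$ with probability tending to one. As $\rho$ is arbitrary, $a_Z(g_0)\ge\mathrm e^{-1/2}-o(1)$.

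The criterion (16), with $s=1/2$, gives a barrier of at most $(1+\delta)(c/b)\sqrt{\mathrm e}\,g_0$. This proves equation (6) and completes the proof of Result 1.
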